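# Stability or universality: two-strategy multiplayer games on adaptive simplicial complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the steady state of a two-strategy game survives multiplayer interactions, under the update scheme of the adaptive simplicial Snowdrift game of Schlager, Clauß and Kuehn. The initial complexes have large degrees of bounded ratio, and each edge lies in at least one and in boundedly many simplices. For every group size $r\ge3$ and almost every noisy revision rule with a unique well-mixed steady state, we prove a dichotomy. Either this state is globally attracting on all such complexes, or the rule is universal: on suitably designed complexes, cooperation levels within some interval follow any prescribed vector field, in any dimension and to any accuracy. With rewiring, these statements hold for a number of rounds proportional to the mean degree. Without it, they hold for exponentially long times. Exact best response in the three-player Snowdrift game is universal on the whole interval $(0,1)$ for every positive probability of three-player interactions. It becomes stable precisely when the players' error probability reaches an explicit threshold. For exact best response without rewiring, predicting the fraction of cooperators is PSPACE-hard under randomized reductions.

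> Simulations of adaptive multiplayer games have suggested that rational behavior protects a population against destabilization by group interactions. This article shows that such protection depends on who meets whom. If the groups are suitably arranged, identical players who always choose a best response can produce multistability, large oscillations or any other smooth dynamics. The reason is that the third member of a group can influence a pair while hardly being influenced by it. In the Snowdrift game, stability across all the arrangements we consider requires that players make enough mistakes.

## I. Introduction

Interactions in groups can change the collective behavior of a network. In evolutionary games they can cause explosive transitions [1], and oscillations have been observed in a public goods game on a coevolving hypergraph [2]. For pairwise best response, in contrast, there are convergence theorems valid on arbitrary undirected graphs [3].

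Building on the adaptive simplicial voter model [4], Schlager, Clauß and Kuehn [5] asked whether payoff-increasing multiplayer interactions can destabilize a steady state. They combined two-player and three-player Snowdrift games with rewiring. Their closed moment equations and their simulations on random complexes showed no instability, and the moment equations remained stable under twelve irrational perturbations. They conjectured that many stable systems remain stable under very complex higher-order interactions if the players are sufficiently rational. They also asked about other games, and for a quantitative relation between rationality and stability.

In this work we answer the version of this question in which the complex may vary. We keep the update scheme of Ref. [5] and allow any two-strategy rule and any group size. The initial complexes have large, comparable degrees, and each edge lies in at least one and in boundedly many simplices. We follow the process until rewiring may have altered a small fixed fraction of the complex. There are three main results.

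1. Each rule determines an interval $J$ that attracts the cooperation level of every large set of players (Theorem 1).
2. For almost every noisy rule with a unique well-mixed steady state, either $J$ is a point, or every vector field can be realized approximately within some subinterval of $J$ (Theorem 2). For noisy two-player rules, $J$ is always a point.
3. For noisy three-player rules that ignore the player's own action, the second case occurs exactly when the response has slope below $-1$ at the steady state. The whole interior of $J$ is then available (Theorem 3). Exact Snowdrift best response also belongs to the second case, with $J=[0,1]$.

Thus the conjectured stability fails in the model of Ref. [5] itself, if it is meant to hold regardless of the interaction structure. This is compatible with the numerical findings there, which concern homogeneous random complexes.

Universality is known for competitive systems [6] and for replicator dynamics [7]. Those constructions encode the target in growth functions or in a large payoff matrix. Here the game is fixed, all players are identical, and only an unweighted, undirected complex is chosen.

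We borrow several ideas. Restoring signals by iterating a noisy gate goes back to von Neumann [8]. One endpoint of our Snowdrift threshold is the constant $(3-\sqrt7)/4$, known for NAND formulas [9] and for random directed acyclic graphs [10]. Shutty, Wootters and Hayden [11] showed that, for mixtures of circuits, amplification and negation characterize reliable computation. Our Lemma 2 is a continuous counterpart. The iteration defining $J$ is a small-gain argument in the spirit of Ref. [12], and realizing vector fields through fast and slow network variables is an established method [13]. The new steps are to obtain one-way influence in an undirected complex, and to show that amplification is generically forced whenever $J$ is not a point.

Section II defines the model, and Sec. III gives moment equations for structured complexes. Section IV contains the stability analysis and Sec. V a summary. The longer proofs are in Appendices A–D.

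## II. Adaptive simplicial games

### A. Dynamics

There are $N$ players with actions $\xi_i\in\{0,1\}$, where $1$ means cooperation. We write $f_A$ for the fraction of cooperators in a set $A$. A *simplex* is a face with $r$ players, and $d=r-1$. Reference [5] has $r=3$.

Steps occur at the times of a Poisson process of rate $N$, and we call one unit of time a round. In each step a directed edge $(i,j)$ is chosen uniformly. We call $j$ the *partner* of $i$.

* If the edge lies in a simplex, then with probability $\rho$ one such simplex is chosen uniformly, and $i$ revises its action against the other members.
* In all other cases, $i$ revises against $j$ alone with probability $1-\phi$ and rewires with probability $\phi$. If $j$ defects, rewiring replaces the edge by an edge from $i$ to a cooperator. The simplices on the removed edge are recreated elsewhere when possible.

The placement of new edges and simplices will not matter. We put $\mu=(1-\rho)\phi$ and read $1/\mu=\infty$ if $\mu=0$.

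A revision is a random function of the actions in the chosen edge or simplex, including the player's own. It is symmetric in the members other than $i$ and $j$. Examples are best, worst and logit response in any symmetric two-strategy game, copying, majority, and their mixtures.

A complex with mean degree $k$ is *$\Lambda$-balanced* if all degrees lie in $[k/\Lambda,\Lambda k]$ and every edge lies in at least one and at most $\Lambda$ simplices. If $\mu=0$, such a complex never changes.

### B. Response function

Consider a step on an edge that lies in a simplex. Suppose that the co-players cooperate independently with probabilities $z=(z_1,\dots,z_d)$, where $z_1$ belongs to the partner. Let $u(z)$ be the probability that a defector switches, and $v(z)$ the probability that a cooperator switches. Both functions are affine in each variable. We identify the *rule* with $(u,v)$ and always assume
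$$w:=u+v\ge w_{\min}>0.$$
The rule is *noisy* if $u,v>0$ on $[0,1]^d$. If revisions ignore the player's own action, then $w$ is constant.

For a player who independently cooperates with probability $x$, the expected change in the step is
$$B(x;z)=(1-x)u(z)-xv(z)=w(z)\,[G(z)-x],\qquad G=u/w. \tag{1}$$
Put $F(x)=G(x,\dots,x)$. The well-mixed equation is $\dot x=B(x;x,\dots,x)$. If $F$ has a unique fixed point $x^*$ in $[0,1]$, then $x^*$ attracts all its solutions.

Define nested intervals by
$$J_0=[0,1],\qquad J_{m+1}=G(J_m^d),\qquad J=[x_-,x_+]=\bigcap_mJ_m. \tag{2}$$
Compactness gives $G(J^d)=J$. Every interval $J'$ with $J'\subset G(J'^d)$ lies in $J$. In particular, $J$ contains all fixed points and two-cycles of $F$.

For a noisy rule, fix all arguments of $G$ but one. The odds $G/(1-G)$ are then a fractional linear function, with positive coefficients, of the odds of the free argument. Hence $G$ is a strict contraction in that argument for the Hilbert metric $|\operatorname{logit}x-\operatorname{logit}x'|$ [14].

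### C. Stable and universal rules

Throughout, $|\cdot|$ denotes the maximum norm on vectors.

**Definition 1.** A rule is *stable* if there is $x^*$ with the following property. For all $\Lambda\ge1$ and $\delta>0$ there are $T,k_0,c>0$ such that
$$\mathbb E|f_A(t)-x^*|\le\delta\qquad\text{for }T\le t\le ck/\mu,$$
for every $\Lambda$-balanced initial complex with $k\ge k_0$, every initial state, and every set $A$ of at least $\delta N$ players.

**Definition 2.** A rule is *universal* on an open interval if the following holds for every $[q_-,q_+]$ in that interval, every $n\ge1$, every continuous vector field $V$ on $Q=[q_-,q_+]^n$, and every $\delta>0$.

There are $\Lambda,k_0,s,c>0$ such that, for each $k\ge k_0$ and all large $N$, there is a $\Lambda$-balanced complex with mean degree in $[k/2,2k]$. It contains disjoint sets $A_1,\dots,A_n$ of at least $(1-\delta)N/n$ players each. For every $z_0\in Q$ there is an initial state such that, with probability at least $1-e^{-cN}$, some Lipschitz curve $z$ satisfies $|z(0)-z_0|\le\delta$ and
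$$|f_{A_l}(t)-z_l(st)|\le\delta\qquad\text{for all }l\text{ and }0\le t\le t_{\max}:=\min\{ck/\mu,\,e^{cN}\},$$
$$|\dot z-V(z)|\le\delta\qquad\text{at almost all times at which }z\in Q.$$

The constants do not depend on $k$. Thus the prescribed dynamics can be followed arbitrarily long at any fixed rewiring probability. A universal rule is not stable, as one sees by choosing $V$ with two attracting equilibria.

## III. Moment equations

### A. Complexes with several classes

A *template* is a finite complex whose vertices are divided into classes $a\in\mathcal A$, and in which every vertex and edge lies in a simplex. Let $\nu_a>0$ be the fraction of its directed edges that start in class $a$. Choose one of these edges uniformly, and then a uniform simplex on it. Let $b_1$ be the class of the partner and $b_2,\dots,b_d$ the classes of the other co-players. Put
$$H_a(x)=\mathbb E\,B(x_a;x_{b_1},\dots,x_{b_d}),\qquad x\in[0,1]^{\mathcal A}.$$

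**Proposition 1.** *Fix a template, positive proportions $\pi_a$ with sum one, and $\eta>0$. There are $\Lambda,k_0,c>0$ such that, for $k\ge k_0$ and $N\ge N_0(k)$, there is a $\Lambda$-balanced complex with mean degree in $[k/2,2k]$ and classes of sizes $\pi_aN+O(1)$ that has the following property.*

*From every initial state, with probability at least $1-e^{-cN}$, the fractions of cooperators in the classes stay within $\eta$ of a piecewise linear curve $x(t)$ in $[0,1]^{\mathcal A}$ until $t_{\max}$. This curve starts at the initial fractions and satisfies*
$$\Big|\dot x_a-\frac{\nu_a}{\pi_a}H_a(x)\Big|\le\eta. \tag{3}$$
*The numbers $\Lambda$, $k_0$, $1/c$ are polynomially bounded in the template size, $1/\min\pi_a$ and $1/\eta$. The number $N_0$ is polynomially bounded in these and $k$. The complex can be sampled in polynomial time with success probability at least $0.9$.*

The proof is in Appendix A. With a single class, Eq. (3) is the well-mixed equation up to the error $\eta$. This agrees with the stability seen on homogeneous complexes.

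### B. One-way influence

A *wiring* assigns to each class a level $\ell(a)\in\mathbb N_0$ and a probability vector $p_a$ on $\mathcal A^d$. A *base class* has $p_a$ concentrated at $(a,\dots,a)$. For every other class we require
$$p_a(b)>0\quad\Longrightarrow\quad\ell(b_1)<\ell(a).$$
There is no restriction on $b_2,\dots,b_d$, so feedback loops are allowed. Put
$$R_a(x)=\sum_bp_a(b)\,B(x_a;x_{b_1},\dots,x_{b_d}). \tag{4}$$
Since $B$ is affine in each argument, product measures $p_a$ allow each argument to be a convex combination of class variables.

**Proposition 2.** *Let $r\ge3$. For every wiring and $\eta>0$ there are $\zeta\in(0,\eta]$ and a template such that $|H_a-R_a|\le\eta$ on $[0,1]^{\mathcal A}$, and each ratio $\nu_a/\nu_{a'}$ is within a factor $1+\eta$ of $\zeta^{\ell(a)-\ell(a')}$.*

*Proof.* A gadget of type $(a;b)$ has a set $L_1$ of $h$ vertices of class $a$, a set $L_2$ of $h$ vertices of class $b_1$, and a set $L_3$ of $d-1$ vertices of classes $b_2,\dots,b_d$. Its simplices are
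$$\{i,j\}\cup L_3,\qquad i\in L_1,\ j\in L_2.$$
There are $h^2$ directed edges from $L_1$ to $L_2$, and each presents the classes $b$ to a player of class $a$. There are $h^2$ reversed edges. Only $O(h)$ edges meet $L_3$.

Take the disjoint union of $\lceil K\zeta^{\ell(a)}p_a(b)\rceil$ gadgets of each type, with $K/2$ in place of $K$ for base classes. Up to rounding, the directed edges starting in class $a$ are of three kinds.

* There are $K\zeta^{\ell(a)}h^2$ intended edges, distributed according to $p_a$.
* There are at most $|\mathcal A|K\zeta^{\ell(a)+1}h^2$ reversed edges from gadgets of higher level.
* There are $O(|\mathcal A|Kh)$ edges meeting the sets $L_3$.

Choose $\zeta$ small, and then $K$ and $h$ large. The last two kinds and the rounding errors become negligible compared with the first. ∎

## IV. Stability analysis

### A. Confinement

**Theorem 1.** *For every rule, $\Lambda\ge1$ and $\delta>0$ there are $T,k_0,c>0$ such that*
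$$\mathbb E\operatorname{dist}(f_A(t),J)\le\delta\qquad\text{for }T\le t\le ck/\mu,$$
*for every $\Lambda$-balanced initial complex with $k\ge k_0$, every initial state, and every set $A$ of at least $\delta N$ players. In particular, the rule is stable if $J$ is a point.*

The proof is in Appendix B. It includes graphs, as the case $r=2$ in which the simplices are the edges. By the contraction property in Sec. II B, every noisy two-player rule is stable.

### B. The dichotomy

For $y=(y_+,y_-)$ and a pattern $\chi\in\{+,-\}^d$, write $y^\chi=(y_{\chi_1},\dots,y_{\chi_d})$. Two patterns $\chi^+,\chi^-$ define the planar map
$$\Psi(y)=\big(G(y^{\chi^+}),\,G(y^{\chi^-})\big). \tag{5}$$
A noisy rule is *degenerate* if one of these finitely many maps has a fixed point in $(0,1)^2$, off the diagonal, at which its Jacobian has eigenvalue $1$.

**Theorem 2.** *Let $r\ge3$. The degenerate rules form a Lebesgue null set among noisy rules. Consider a noisy, nondegenerate rule for which $F$ has a unique fixed point. If $J$ is a point, the rule is stable. Otherwise it is universal on some nonempty open subinterval of $J$.*

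The function $G$ is monotone in each variable when the others are fixed, so it attains its extremes on $J^d$ at corners. We can therefore choose the patterns so that $\bar x=(x_+,x_-)$ is a fixed point of $\Psi$. Define the nonnegative $2\times2$ matrix
$$D_{\sigma\sigma'}=\sum_{l:\ \chi^\sigma_l=\sigma'}\big|\partial_lG(\bar x^{\chi^\sigma})\big|,\qquad\sigma,\sigma'\in\{+,-\}. \tag{6}$$
By extremality, each derivative in this sum is zero or has sign $\sigma\sigma'$. Hence $D$ is the Jacobian of $\Psi$ at $\bar x$ in the coordinates $(y_+,-y_-)$.

The main construction, carried out in Appendix C, gives the following.

**Proposition 3.** *Let $r\ge3$, and let the rule be noisy or have constant $w$. Suppose that $F$ has a unique fixed point $x^*$, that $x_-<x_+$, and that $D$ has spectral radius less than one. Then the rule is universal on some nonempty open subinterval of $J$.*

*If, in addition, $x_-<x^*<x_+$ are exactly the fixed points of $F\circ F$ in $J$ and $|F'(x^*)|>1$, then it is universal on $(x_-,x_+)$.*

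*Proof of Theorem 2.* If $J$ is a point, apply Theorem 1. Otherwise we check the spectral condition of Proposition 3.

Suppose that $D$ has spectral radius greater than one, with Perron vector $\omega\ge0$. Since the rule is noisy, $J\subset(0,1)$. For small $t>0$ put
$$J'=[x_--t\omega_-,\ x_++t\omega_+].$$
The interval $G(J'^d)$ contains $J$. By first-order expansion, it extends beyond each endpoint of $J'$ for which $\omega_\sigma>0$. Thus $J'\subset G(J'^d)$, which contradicts the maximality of $J$. Spectral radius one would give the eigenvalue $1$, which is excluded. So Proposition 3 applies.

It remains to prove genericity. Fix any $(u,v)$ with $w>0$ and two patterns. Replace $u$ by $\alpha_1u+\alpha_0w$ while keeping $w$. This replaces $G$ by $\alpha_1G+\alpha_0$. On the open set where $\Psi_+\ne\Psi_-$, the equation
$$y=\alpha_1\Psi(y)+\alpha_0(1,1)$$
determines $(\alpha_1,\alpha_0)$ as a smooth function of $y$. Every off-diagonal solution lies in this set. Differentiation gives
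$$(\mathrm{Id}-\alpha_1\Psi')\,\mathrm dy=\Psi\,\mathrm d\alpha_1+(1,1)\,\mathrm d\alpha_0.$$
The vectors $\Psi$ and $(1,1)$ are independent. Degeneracy therefore occurs only at critical values $(\alpha_1,\alpha_0)$, which form a null set by Sard's theorem.

For fixed $\alpha_1\ne0$ and $\alpha_0$, the replacement is an invertible linear map of $(u,v)$ that preserves $\{w>0\}$. The degenerate set is semialgebraic, hence measurable, and Fubini's theorem shows that it is null. ∎

### C. Three-player games

In the Snowdrift game, the best response is to cooperate exactly when all co-players defect. Let each revision produce the opposite action with probability $\varepsilon\in[0,1/2]$. For $r=3$ and $\rho>0$ we obtain $w=1-\mu$ and
$$G(z_1,z_2)=\varepsilon+(1-2\varepsilon)(1-z_1)(1-\theta z_2),\qquad\theta=\frac{\rho}{1-\mu}\in(0,1]. \tag{7}$$
The model of Ref. [5] is the case $\varepsilon=0$.

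**Theorem 3.** *Let $r=3$, and consider a noisy rule with constant $w$. Then $F$ has a unique fixed point $x^*$.*

1. *If $F'(x^*)\ge-1$, the rule is stable.*
2. *If $F'(x^*)<-1$, then $\{x_-,x_+\}$ is the unique two-cycle of $F$, and the rule is universal on $(x_-,x_+)$.*

*The rule (7) with $\varepsilon=0$ is universal on $(0,1)$ for all $\rho>0$ and $\phi\in[0,1]$.*

By Theorem 1, these intervals cannot be enlarged.

*Proof.* The polynomial $F(x)-x$ has degree at most two, is positive at $0$, and is negative at $1$. It therefore has exactly one root $x^*$ in $[0,1]$, and $m:=F'(x^*)<1$.

Suppose $x_-<x_+$. The values of $G$ at two corners of $J^2$ then differ by $x_+-x_-$. These corners are not adjacent, because $G$ is affine in each variable and takes values in $(0,1)$. They are not the two off-diagonal corners, because
$$G(x,x')-G(x',x)=(x-x')\,[G(1,0)-G(0,1)].$$
So they are the diagonal corners. Since $F$ has only one fixed point, $F(x_\pm)=x_\mp$. Thus $J$ is nontrivial exactly when $F$ has a two-cycle.

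Write $F(x^*+t)=x^*+mt+\gamma t^2$. If $\gamma=0$, then $|m|<1$ and there is no two-cycle. Otherwise, with $x=x^*+t$,
$$F(F(x))-x=[F(x)-x]\,[\gamma^2t^2+(1+m)\gamma t+1+m]. \tag{8}$$
The last factor has discriminant $\gamma^2(1+m)(m-3)$, so a two-cycle requires $m<-1$. Together with Theorem 1, this proves the first statement.

If $m<-1$, then $F\circ F$ has slope greater than one at $x^*$. It therefore has a fixed point in $[0,1]$ on each side of $x^*$. By Eq. (8), these two points form the unique two-cycle.

The matrix $D$ has zero diagonal and off-diagonal entries $-F'(x_-)$ and $-F'(x_+)$. The sum and product of the roots of the last factor in Eq. (8) give
$$F'(x_-)F'(x_+)=5-(1-m)^2<1.$$
Proposition 3 now proves the second statement.

For Eq. (7) with $\varepsilon=0$, we have $F(0)=1$, $F(1)=0$ and $J=[0,1]$. The fixed point is unique, with $m=1-\sqrt{4+\theta^2}<-1$. Equation (8) still holds, and $F'(0)F'(1)=1-\theta^2<1$. Proposition 3 applies again. ∎

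### D. Rationality in the Snowdrift game

For Eq. (7), solving $F(x)=x$ gives
$$F'(x^*)=1-\sqrt{4(1-\varepsilon)^2+\theta^2(1-2\varepsilon)^2}.$$
Theorem 3 therefore yields a sharp threshold.

**Corollary 1.** *Let $\rho>0$ and $0\le\varepsilon\le1/2$, and put*
$$\varepsilon_c(\theta)=\frac12-\frac{3}{2+2\sqrt{4+3\theta^2}}. \tag{9}$$
*The three-player Snowdrift rule (7) is stable for $\varepsilon\ge\varepsilon_c(\theta)$ and universal on $(x_-,x_+)$ for $\varepsilon<\varepsilon_c(\theta)$.*

The threshold is positive for every $\theta>0$. It equals $(3-\sqrt7)/4\approx0.089$ for $\rho=1$. For the values $\rho=\phi=1/2$ used in Ref. [5], it is about $0.047$.

As an example, let $\varepsilon=0$. Choose a planar field $V$ with an attracting cycle that passes close to both $(0,0)$ and $(1,1)$. The population then alternates between almost complete cooperation and almost complete defection until $t_{\max}$.

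The homogeneous steady state itself can also be linearly unstable. Let $\rho=1$ and $\varepsilon=0$, and take a base class $0$ and four further classes. Class $1$ has its partner in class $0$ and its third player in class $4$. For $a=2,3,4$, both co-players of class $a$ are in class $a-1$.

At $x^*$, both partial derivatives of $G$ equal $-g$, where $g=(\sqrt5-1)/2$. Hence the Jacobian of $R$ at the homogeneous state has the eigenvalue $8^{1/4}g-1>0$. Apply Proposition 2 and take $\pi_a=\nu_a$. The homogeneous state is an exact zero of $H$. Since $H$ and $R$ are uniformly close polynomials of bounded degree, this zero of $\dot x=H(x)$ is unstable for small $\eta$.

Universality also obstructs an efficient general reduction to pairwise best response.

**Corollary 2.** *Fix the three-player Snowdrift rule with $\varepsilon=0$, $\rho>0$ and $\mu=0$. Given a complex, an initial state and a time $t$ in binary, it is PSPACE-hard under randomized polynomial-time reductions to distinguish an expected fraction of cooperators above $2/3$ at time $t$ from one below $1/3$.*

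The proof is in Appendix D. For $\rho=\phi=0$, the expected actions solve a linear system, and the same problem is solved in polynomial time by a matrix exponential.

## V. Summary and outlook

We have classified almost all noisy two-strategy rules with a unique well-mixed steady state, on balanced complexes of large degree and on the time scales stated above. The interval iteration (2) decides between global stability and universality, and there is no intermediate case. In the Snowdrift game, any positive probability of three-player interactions makes exact best response universal. Errors restore stability at the threshold (9).

The universal complexes are designed. They contain a small minority of highly connected players, and $\Lambda$ depends on the target dynamics and the accuracy. The construction also uses the sampling order of Ref. [5], in which an edge is chosen before a simplex. For $\mu>0$ we make no claim beyond $ck/\mu$ rounds, when rewiring may have erased the initial structure.

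Natural next questions concern more than two strategies and complexes with many edges outside all simplices. It would also be useful to know how often feedback through third players occurs in empirical group networks.

## Appendix A: Derivation of the moment equations

### 1. Effect of rewiring

Start from a $\Lambda$-balanced complex. Call a directed edge *altered* at time $t$ if it belongs to only one of the initial and current complexes, or if its sets of simplices in the two differ.

Let $W(t)$ count the rewirings of edges that lie in a simplex at the moment of rewiring. This process is dominated by a Poisson process of rate $\mu N$.

At most $\Lambda W(t)$ initial simplices are missing at time $t$. Since the number of simplices never increases, at most that many new ones are present. Each missing initial edge lies in a missing initial simplex, and there are as many new edges as missing ones. Consequently
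$$\#\{\text{altered directed edges at time }t\}\le3r^2\Lambda W(t). \tag{A1}$$

### 2. Construction of the complex

We now prove Proposition 1. The letter $C$ denotes quantities polynomially bounded in the template size and $1/\min\pi_a$.

Let the template have $E$ directed edges, and take $L=\lceil kN/E\rceil$ disjoint copies. Call their vertices slots. Give the players of class $a$ quotas that differ by at most one and sum to the number of slots of class $a$. Assign the slots uniformly at random subject to these quotas, as in the configuration model. For large $k$, each player receives between $k/C$ and $Ck$ slots.

Fix a state $\xi$ with class fractions $x$. For each directed edge of each copy, average $B(\xi_i;\xi_j,\dots)$ over the simplices of that copy on the edge. Let $Z_a(\xi)$ be the sum of these averages over the edges starting in class $a$.

The actions at $r$ distinct slots are within $C/k$ in total variation of independent Bernoulli variables with the corresponding class means. Hence
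$$|\mathbb EZ_a-LE\nu_aH_a(x)|\le CN.$$
Exchanging two slots changes $Z_a$ by at most $C$. Exposing the slots one at a time, Azuma's inequality gives
$$\mathbb P\big(|Z_a-\mathbb EZ_a|>\eta'kN\big)\le2e^{-\eta'^2kN/C}.$$
For $k\ge C/\eta'^2$, a union bound covers all classes and all $2^N$ states.

Next consider the incidence multigraph of players and copies. A bounded number $j$ of prescribed slots go to prescribed players with probability at most $(C/N)^j$. The expected number of cycles of length two or four is therefore at most $Ck^2$.

Two distinct such cycles at distance at most two give a connected subgraph of bounded size with more edges than vertices. The expected number of these subgraphs is at most $Ck^{O(1)}/N$. For large $N$, with high probability, there are thus at most $\sqrt N$ short cycles and no two are that close.

Delete the copies on these cycles. Each player loses at most two copies. The remaining copies are embedded, and any two share at most one player. Their union is a $\Lambda$-balanced complex with $\Lambda\le C$, and each of its edges belongs to exactly one copy.

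The drift of the fraction in class $a$ is $Z_a/(\pi_aLE)$, up to errors from deletion and rounding that vanish as $N\to\infty$. Take $\eta'=\eta/C$. In every state, the drift on the initial complex is then within $\eta/4$ of $(\nu_a/\pi_a)H_a(x)$.

### 3. Fluctuations

With probability at least $1-e^{-ckN/3}$ we have $W(t_{\max})\le2ckN$. By Eq. (A1), rewiring then changes each drift by at most $Cc$, which is below $\eta/4$ for small $c$.

The rest is the usual fluid-limit argument [15]. Divide time into intervals of length $\Delta=\eta/C$. The martingale part of a class fraction has jumps of size at most $C/N$, occurring at rate at most $N$. On a given interval, its oscillation exceeds $\eta\Delta/4$ with probability at most $2e^{-\eta^2\Delta N/C}$. For small $c$, a union bound covers all classes and all intervals up to $e^{cN}$.

Interpolate the class fractions linearly between multiples of $\Delta$. The field in Eq. (3) and its Lipschitz constant are bounded by $C$. With the constant in $\Delta$ large enough, the interpolation stays within $\eta$ of the fractions and satisfies Eq. (3). All the choices made are polynomial, as claimed. ∎

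## Appendix B: Proof of Theorem 1

First freeze the initial complex, so that rewiring steps do nothing. Start from a deterministic state and fix a time $T$. Here $C$ may depend on $r$, $\Lambda$ and $T$.

*Approximate independence.* Give each directed edge an independent clock of rate $1/k$, marked with all random choices of the step. Starting from at most $r$ distinct players at a time $t\le T$, explore backward in time. When a clock of an explored player rings, add its co-players to the explored set.

Each player's clocks ring at total rate at most $\Lambda$. The size of the explored set is therefore dominated by a branching process with bounded second moment.

A player $i$ adds a given player $l\ne i$ at rate at most $r\Lambda/k$, because at most $\Lambda$ simplices contain both. So the probability of ever adding an already explored player is at most $C/k$. Until this happens, the explorations use disjoint clocks. The joint law of the original actions is thus within $C/k$ of the product of its marginals.

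*Contraction to $J$.* It follows that $p_i=\mathbb E\xi_i$ satisfies
$$\dot p_i=\frac{\deg i}{k}\,\big\langle w(z)\,[G(z)-p_i]\big\rangle+O(C/k). \tag{B1}$$
The brackets average over the edge and simplex sampled by $i$, and $z$ lists the values $p_l$ of the co-players.

Given $\eta>0$, choose $m$ such that $J_m$ is within $\eta$ of $J$. Put $\eta_m=\eta$. By uniform continuity, choose $\eta_{m-1},\dots,\eta_0>0$ so that arguments within $\eta_j$ of $J_j$ give values of $G$ within $\eta_{j+1}/3$ of $J_{j+1}$.

Suppose that all $p_l$ stay within $\eta_j$ of $J_j$. By Eq. (B1), the distance from $p_i$ to the $\eta_{j+1}/3$-neighborhood of $J_{j+1}$ decays at rate at least $w_{\min}/\Lambda$, up to an error $O(C/k)$. After a time depending only on $\eta_{j+1}$, $\Lambda$ and $w_{\min}$, all $p_i$ stay within $\eta_{j+1}$ of $J_{j+1}$.

Let $T$ be the sum of these $m$ times, and then take $k$ large. All $p_i(T)$ are within $2\eta$ of $J$. Moreover,
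$$\operatorname{Var}f_A(T)\le1/|A|+C/k,\qquad|A|\ge\delta N\ge\delta k.$$
For small $\eta$ and large $k$, this gives $\mathbb E\operatorname{dist}(f_A(T),J)\le\delta/2$, uniformly in the initial state.

*Including rewiring.* Let $T\le t\le ck/\mu$. At time $t-T$, start a process on the frozen initial complex from the current actions of the adaptive process. Use common clocks and choices on unaltered edges.

Let $Y$ be the expected number of players on which the two processes disagree. By Eq. (A1), altered edges ring at expected total rate at most $CcN$. On unaltered edges, a given player is involved in steps at rate at most $r^2\Lambda^2$. Thus $\dot Y\le CY+CcN$, and Gronwall's inequality gives $Y(t)\le\delta^2N/2$ for small $c$. This changes $f_A(t)$ by at most $\delta/2$ in expectation. ∎

## Appendix C: Proof of Proposition 3

We first show how to store the values $x_\pm$. We then compute continuous functions from these values, and finally close the feedback loop.

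### 1. Storing the endpoints

Since $D$ has spectral radius less than one, there is a vector $\omega>0$ with $D\omega<\omega$. Put
$$U_\tau=\{y\in[0,1]^2:\ |y_\sigma-x_\sigma|\le\tau\omega_\sigma\text{ for }\sigma=\pm\}.$$
By continuity of the derivatives, there are $\kappa<1$ and $\tau_0>0$ such that, for $\tau\le\tau_0$,
$$|z_l-x_{\chi^\sigma_l}|\le\tau\omega_{\chi^\sigma_l}\ \text{ for all }l\quad\Longrightarrow\quad|G(z)-x_\sigma|\le\kappa\tau\omega_\sigma. \tag{C1}$$
In particular, $\Psi(U_\tau)\subset U_{\kappa\tau}$.

A wiring does not allow feedback through partners alone. We therefore use the recursion
$$P_0^\pm=x^*,\qquad P_{j+1}^\sigma=G\big(P_j^{\chi_1^\sigma},\,y_{\chi_2^\sigma},\dots,y_{\chi_d^\sigma}\big), \tag{C2}$$
in which $y$ never enters the first argument directly.

**Lemma 1.** *For every sufficiently small $\tau>0$ there is $L$ such that $P_L=(P_L^+,P_L^-)\in U_\tau$ for all $y\in U_\tau$. Moreover, $\partial_2G$ does not vanish identically on $J^d$.*

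*Proof.* For $y=\bar x$, the recursion has the fixed point $\bar x$, and we claim that $P_j\to\bar x$. For a noisy rule this follows from contraction in the Hilbert metric. If $w$ is constant, the recursion is affine, and its linear part is entrywise bounded in modulus by $D$.

Hence some $P_{j_0}$ lies in $U_{\tau_0/2}$ when $y=\bar x$. For small $\tau$, it lies in $U_{\tau_0}$ for all $y\in U_\tau$. By Eq. (C1), $P_j\in U_t$ with $\tau\le t\le\tau_0$ implies $P_{j+1}\in U_{\kappa t}$. This proves the first claim.

If $\partial_2G$ vanished on $J^d$, then by symmetry $G$ would depend only on its first argument there. For $y=\bar x$, the recursion would remain at $(x^*,x^*)$. This contradicts its convergence to $\bar x$. ∎

### 2. Computing continuous functions

A *circuit* is a function of inputs $y_1,\dots,y_n\in[0,1]$, built from the constants in $J$ by finitely many operations of two kinds.

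* Take a convex combination of circuits.
* Form $G(z_1,\dots,z_d)$, where $z_1$ is a circuit and $z_2,\dots,z_d$ are convex combinations of circuits and inputs.

**Lemma 2.** *There is a nontrivial interval $I=[e_-,e_+]\subset J$ such that, for every $n$, each continuous function $[0,1]^n\to I$ is a uniform limit of circuits. Under the additional hypothesis of Proposition 3, one can take $I=J$.*

*Proof.* Call a smooth map $J\to J$ *admissible* if it is built from the identity and constants in $J$ by convex combinations and applications of $G$. Admissible maps are closed under composition. They turn $J$-valued circuits into circuits.

*Step 1: amplification.* Let $K=[x_-+\eta_0,\,x_+-\eta_0]$ with $\eta_0>0$ small. Consider the points of $K^2$ whose $\Psi$-orbits converge to $\bar x$. By Eq. (C1), they form a nonempty, relatively open set. This set misses the diagonal, which is invariant under $\Psi$.

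Suppose that the derivatives of all iterates $\Psi^j$ were uniformly bounded on $K^2$. The orbit of a limit point of the set would then stay close to a converging orbit, and so would enter $U_{\tau_0}$. The set would be closed, contradicting the connectedness of $K^2$.

Fix one argument of an iterate and take one component. This gives admissible maps $\Theta$ and points $e\in K$ with $|\Theta'(e)|$ arbitrarily large.

Put $\gamma=\eta_0/2$ and choose $|\Theta'(e)|>1/\gamma$. The constant $b=(e-\gamma\Theta(e))/(1-\gamma)$ lies in $J$. Hence $\Theta_1=\gamma\Theta+(1-\gamma)b$ is admissible, fixes $e$, and has $|\Theta_1'(e)|>1$.

For small $t>0$, the admissible map
$$\psi=(1-t)\,\mathrm{id}+t\,\Theta_1\circ\Theta_1$$
is strictly increasing and has $e$ as a repelling fixed point. Let $e_-<e<e_+$ be the adjacent fixed points. They exist because $\psi(J)\subset J$. The iterates of $\psi$ preserve $I=[e_-,e_+]$. They converge to $e_-$ on $[e_-,e)$ and to $e_+$ on $(e,e_+]$, uniformly on compact subsets.

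Under the additional hypothesis, take $\Theta_1=F$ and $e=x^*$. Then $I=J$.

*Step 2: separation.* Call an ordered pair $(S_0,S_1)$ of compact sets of inputs *separated* if some circuit $h$ satisfies $\max_{S_0}h<\min_{S_1}h$.

Mix $h$, with small weight, with a suitable constant near $e$. The result takes values in $I$, lies below $e$ on $S_0$, and lies above $e$ on $S_1$. Iterating $\psi$ gives a *sharp* separator: an $I$-valued circuit arbitrarily close to $e_-$ on $S_0$ and to $e_+$ on $S_1$.

Separation is symmetric. Indeed, if $G$ were nondecreasing on $J^d$, then $F(x_\pm)=x_\pm$, contrary to the uniqueness of $x^*$. So $\partial_lG(z)<0$ for some $l$ and some $z\in J^d$. Replacing $z_l$ by $(1-t)z_l+th$, with $t$ small, gives a circuit that is a strictly decreasing function of $h$.

If $(S_0,S_1)$ and $(S_0,S_1')$ are separated, the average of two sharp separators separates $(S_0,S_1\cup S_1')$. By symmetry, finite unions are allowed on either side.

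By Lemma 1, there is $z\in J^d$ with $\partial_2G(z)\ne0$. Replacing $z_2$ by $(1-t)z_2+ty_l$, with $t$ small, gives a circuit that is a strictly monotone function of $y_l$. Any two distinct points therefore have separated neighborhoods. By compactness and the union property, any two disjoint compact sets are separated.

*Step 3: approximation.* Write the target function as $e_-+(e_+-e_-)\alpha$, with $0\le\alpha\le1$. For $j=1,\dots,m$, take a sharp separator of
$$\{\alpha\le(j-1)/m\}\quad\text{and}\quad\{\alpha\ge j/m\},$$
using a constant if one set is empty. The average of these circuits differs from the target by at most $1/m$ plus the separator error. ∎

### 3. Closing the loop

The function $G$ is analytic and nonconstant, so $G(I^d)$ is a nontrivial subinterval of $J$. It equals $J$ if $I=J$. We prove universality on its interior. Fix $Q$, $V$ and $\delta$ as in Definition 2.

*The target field.* Choose $z^\pm\in I^d$ with $G(z^-)<q_-$ and $G(z^+)>q_+$. Then $B(y_l;z^-)<0<B(y_l;z^+)$ on $Q$. For small $\gamma>0$, the equations
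$$\alpha_l(y)B(y_l;z^+)+(1-\alpha_l(y))B(y_l;z^-)=\gamma V_l(y)$$
define continuous functions $\alpha_l:Q\to[0,1]$. Extend them continuously to $[0,1]^n$, and put
$$z^{l,j}(y)=z^-+\big[m\alpha_l(y)-j+1\big]_0^1\,(z^+-z^-),\qquad j=1,\dots,m,$$
where $[\cdot]_0^1$ denotes truncation to $[0,1]$. For each $y$, all but at most one of these vectors equal $z^-$ or $z^+$. Therefore
$$\frac1m\sum_{j=1}^mB\big(y_l;z^{l,j}(y)\big) \tag{C3}$$
is within $2/m$ of $\gamma V_l(y)$ on $Q$.

Take $m$ large, and use Lemma 2 to replace the coordinates of each $z^{l,j}$ by circuits. We can keep the total error below $\gamma\delta/4$.

Each constant in these circuits is a convex combination of $x_+$ and $x_-$. Replace it by the same combination of $P_L^+$ and $P_L^-$, computed from two further variables $y_+,y_-$. By Lemma 1 and uniform continuity, we can choose $\tau$ and $L$ so that the error stays below $\gamma\delta/2$ whenever $(y_+,y_-)\in U_\tau$.

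*The wiring.* We use four kinds of classes.

* A base class $0$, at level $0$, supplies $x^*$ in Eq. (C2).
* Gate classes $1,\dots,M$ represent the evaluations of $G$ in Eq. (C2) and in the circuits, in order of evaluation. Gate $a$ has level $a$ and field $R_a=B(x_a;z^a)$, where $z^a$ lists its arguments as convex combinations of class variables.
* Output classes, at level $M+1$, carry $y_1,\dots,y_n$ and have the fields (C3), with the circuits read from the gates.
* Two memory classes, at level $M+2$, carry $y_\pm$ and have the fields $B(y_\sigma;P_L^{\chi^\sigma})$, with $P_L$ read from the gates.

Outside the base class, every first argument involves only lower levels. So this is a wiring.

Give the base and gate classes speed $\lambda_a=\lambda\ge1$, and the other classes speed $\lambda_a=1$. Take the template of Proposition 2 with tolerance $\eta$, and set
$$s_0=\sum_a\frac{\nu_a}{\lambda_a},\qquad\pi_a=\frac{\nu_a}{s_0\lambda_a}.$$
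Apply Proposition 1 with tolerance $s_0\eta\le\eta$. In the time variable $s_0t$, its curve satisfies
$$|\dot x_a-\lambda_aR_a(x)|\le2\lambda_a\eta. \tag{C4}$$
The template does not depend on $\lambda$, so we may choose $\eta$ first and $\lambda$ afterwards. For small $\eta$ and large $\lambda$, each output class contains at least $(1-\delta)N/n$ players.

*An invariant region.* Let $y$ now include the memory variables. Let $h_a(y)$ be the exact value of gate $a$, and put $h_0=x^*$. These functions are smooth. Let $C_0\ge1$ be a Lipschitz constant of $G$, put $\beta_a=(2C_0)^a\beta_0$, and consider the region
$$|x_a-h_a(y)|\le\beta_a\quad(0\le a\le M),\qquad(y_+,y_-)\in U_\tau. \tag{C5}$$
Choose $\beta_0$ so small that, in this region, replacing $x_a$ by $h_a(y)$ changes the output and memory fields by less than
$$\min\Big\{\frac{\gamma\delta}{4},\ \frac{w_{\min}(1-\kappa)\,\tau\min_\sigma\omega_\sigma}{2}\Big\}.$$
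We check that Eq. (C4) points strictly inward on every face of the region inside the unit cube.

On a memory face, Lemma 1 and Eq. (C1) give $\Psi(P_L)\in U_{\kappa\tau}$ for the exact gate values. By Eq. (1), the outward velocity is at most
$$-\tfrac12w_{\min}(1-\kappa)\tau\omega_\sigma+2\eta.$$

On a base face, $F(x_0)-x_0$ has the sign of $x^*-x_0$. The outward velocity is therefore negative for small $\eta$, whatever the value of $\lambda$.

On a face of gate $a$, we have $|G(z^a)-h_a(y)|\le C_0\beta_{a-1}=\beta_a/2$. The outward velocity of $x_a-h_a(y)$ is at most
$$-\tfrac12\lambda w_{\min}\beta_a+2\lambda\eta+C_1.$$
Here $C_1$ bounds $|\mathrm dh_a(y)/\mathrm dt|$. It is independent of $\lambda$ and of $\eta\le1$, because $|\dot y|\le3$.

All these velocities are negative if $\eta$ is small and then $\lambda$ is large. So the curve cannot leave the region (C5).

Choose initial actions whose class fractions are, up to rounding, $z_0$ for the outputs, $\bar x$ for the memory, and the corresponding $h_a$ for the remaining classes. The curve stays in the region (C5) until $t_{\max}$. Whenever the outputs lie in $Q$,
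$$|\dot y_l-\gamma V_l|\le\frac{\gamma\delta}{2}+\frac{\gamma\delta}{4}+2\eta\le\gamma\delta$$
for small $\eta$. Definition 2 follows with $s=\gamma s_0$. ∎

## Appendix D: Proof of Corollary 2

Encoding a space-bounded Turing machine shows that the following problem is PSPACE-hard. We are given a map $\Phi:\{\pm1\}^n\to\{\pm1\}^n$, each component of which depends on boundedly many coordinates, and an initial vector. Along its orbit, the first coordinate never changes from $+1$ to $-1$. We must find this coordinate after $2^n$ steps, by which time it is constant.

We use a clock and two registers, following Branicky [16]. On $[-2,2]^{2n+2}$ consider
$$\dot c=(-c_2,c_1)+(1-c_1^2-c_2^2)\,c,$$
$$\dot b_l=A\,(c_1-\tfrac12)_+\,[\tilde\Phi_l(a)-b_l],\qquad\dot a_l=A\,(-c_1-\tfrac12)_+\,[S(b_l)-a_l].$$
Here $\tilde\Phi_l$ and $S$ are continuous, $[-1,1]$-valued extensions of $\Phi_l$ and of the identity on $\{\pm1\}$. They are constant within distance $1/2$ of each Boolean point. Start with $c=(0,-1)$ and both registers at the initial vector.

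Choose $A$ large and then $\delta$ small, independently of $n$, and consider any solution with error at most $\delta$. The clock stays near the unit circle and completes each turn in time at most $7$. The two registers are never active together. An active register moves to within $0.05$ of its Boolean target, and it drifts by at most $7\delta$ before its next activation.

By induction, the solution stays in the cube and each turn applies $\Phi$ once. After time $7(2^n+2)$, the variable $a_1$ stays within $0.1$ of the answer. Map $[-2,2]$ affinely to $[0.05,0.95]$. The final value is then above $0.7$ or below $0.3$.

We apply Appendix C to this field and check the sizes. Its components come from a finite list of functions of boundedly many variables. Give each output or memory class its own copy of the base and gate classes that it needs. The resulting blocks have bounded size, and partners always belong to the same block.

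Hence $\gamma,\tau,\beta_0,\eta,\lambda$, the number of levels, and the parameters $\zeta,K$ in Proposition 2 can be chosen independently of $n$. Multiply the gadget counts in the block of $a_1$ by a large constant times $n$. Class $a_1$ then contains at least $99\%$ of the players.

Other blocks affect the edge counts of a class only through the sets $L_3$. A gadget size $h$ polynomial in $n$ makes these contributions negligible. Thus the template size and $1/\min\pi_a$ are polynomial in $n$, and $1/\lambda\le s_0\le1$.

Put $t=\lceil7(2^n+2)/s\rceil$. By Proposition 1, we can sample in polynomial time a complex of polynomial size for which $t_{\max}\ge t$ and the dynamics fails with probability below $0.01$. The sampling succeeds with probability at least $0.9$. When it does, the expected fraction of cooperators at time $t$ is above $2/3$ or below $1/3$, according to the answer. ∎
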